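# On mixed-integer sets that need all of their integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every $k$, formulations with $k+1$ integer variables can be exponentially smaller than all formulations with $k$. For every large power of two $N$, we construct a polyhedral mixed-integer set with $k+1$ integer variables, each taking $N$ values, whose encoding size is polynomial in $k$ and $\log N$. Every exact formulation of its convex hull with $k$ integer variables has size at least $N/(k+2)^{O(k+1)}$. This holds even if the formulation uses additional continuous variables, semidefinite constraints, arbitrary real coefficients and unbounded integer variables. For fixed $k$ the bound is tight up to a polylogarithmic factor, so in the worst case an integer variable cannot be removed much more cheaply than by enumerating its values.

## 1 Introduction

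Consider a polyhedral mixed-integer set $P$ with $n_1$ integer variables and any number of continuous variables. For $n_1=1$, the split cuts of Cook, Kannan and Schrijver [4] describe $\operatorname{conv}(P)$. Dash, Dey and Günlük [5] proved that crooked cross cuts describe it for $n_1=2$, and more generally when the columns of the integer variables have rank 2. Their second result uses a change of variables after which only two integrality constraints matter. We ask whether the number of integer variables can be reduced further when arbitrary reformulations are allowed.

Let $M_0,\dots,M_d$ be real symmetric $r\times r$ matrices, let

$$K=\{w\in\mathbb R^d: M_0+w_1M_1+\dots+w_dM_d\succeq 0\},$$

and let $\varphi$ and $\zeta$ be affine maps on $\mathbb R^d$, where $\zeta$ has $k$ components. A point $w\in K$ is *feasible* if $\zeta(w)\in\mathbb Z^k$. We call $(K,\varphi,\zeta)$ a *formulation of $P$ of size $r$ with $k$ integer variables* if

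$$\operatorname{conv}\{\varphi(w): w \text{ feasible}\}=\operatorname{conv}(P).$$

Diagonal matrices give the mixed-integer linear extended formulations with $r$ inequalities of [3, 9]. Equations are not counted, as they can be eliminated. A *binary* variable is an integer variable that lies in $[0,1]$ on $K$.

An integer variable with $N$ values can be removed by Balas's construction [1], which multiplies the size by about $N$. Our main result shows that this cost can be unavoidable, however many integer variables remain.

**Theorem 1.1.** *There is a constant $C$ such that for every integer $\ell\ge C$ there is a bounded polyhedral mixed-integer set $P_\ell$ with the following properties.*

1. *It has one integer variable, with values in $\{0,\dots,2^\ell-1\}$. A description with integer data of absolute value at most $2^{C\ell}$ can be written down in time $\ell^C$.*
2. *Let $\ell_1\ge\dots\ge\ell_p\ge C$ and $0\le k<p$. Every formulation of $P_{\ell_1}\times\dots\times P_{\ell_p}$ with $k$ general integer variables and $k_0$ further binary variables has size at least*
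$$2^{\ell_{k+1}-k_0}\big/(k+2)^{C(k+1)}.$$

The closest earlier results concern specific combinatorial polytopes. Hildebrand, Weismantel and Zenklusen [9] showed that compact linear formulations of the matching polytope need $\Omega(\sqrt{n/\log n})$ integer variables. Cevallos, Weltge and Zenklusen [3] improved this to $\Omega(n/\log n)$ and treated several other polytopes. They approximate a formulation with $k$ integer variables within $\varepsilon$ by a linear program that is larger by a factor $(1+k/\varepsilon)^{O(k)}$. Sets with $k+1$ integer variables have approximations of the same kind, so this bound does not separate $k$ from $k+1$. Hildebrand, Oertel and Weismantel [8] gave a hull with one integer variable and exponentially many facets, and noted that it might still have a small extended formulation. We know of no published superpolynomial separation between $k$ and $k+1$ integer variables for fixed $k$.

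In Section 2 we construct $P_\ell$ and state a semidefinite lower bound that survives the deletion of all but an exponentially small fraction of a family of its vertices. In Section 3 we combine this bound with the flatness theorem to prove Theorem 1.1, and we give matching upper bounds. Sections 4–6 prove the bound of Section 2. Section 7 discusses related results and the origins of the tools we use.

## 2 A mixed-integer set with one integer variable

Throughout, $\ell$ is sufficiently large and implied constants are absolute. Put

$$N=2^\ell,\quad H=40\ell,\quad L=41\ell,\quad D=2^H,\quad m=M=\ell^3,\quad h=\ell^{13},\quad Q=m2^{H+1}.$$

For $0\le j<N$, define digits $j_0,\dots,j_L\in\{0,1\}$ by $\sum_i2^ij_i=2^{H+1}j$. Thus $j_i=0$ for $i\le H$. Let $J$ be the set of $j$ whose digits contain no run of $\lceil\log_2\ell\rceil+1$ ones. A union bound gives $|J|\ge N/2$.

We use a ground set $V$, divided into *classes* $V_i^+$ and $V_i^-$ for the *levels* $i=0,\dots,L$. An element $v\in V_i^\pm$ has weight $\sigma_v=\pm2^i$, and $V^\pm=\bigcup_iV_i^\pm$. A *group* is one of the following:

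- a singleton;
- a *pair* of level $i$, with one element of $V_i^+$ and one of $V_i^-$;
- a *triple* of level $i<L$, with one element of $V_{i+1}^+$ and two of $V_i^-$.

Pairs and triples have total weight zero. A *state* consists of a set of *active* elements and a partition of that set into groups. Its singletons are called *defects*. Its pairs, triples and inactive elements are called *pieces*. The *kind* of a piece records whether it is a pair or a triple and its level, or the class of the inactive element.

A *layer* is a set with the class sizes of a union of $2h$ pieces of each kind. A *window* has two parts. Its *ordinary* elements have the class sizes of a union of $h$ pairs and $h$ triples of each level and one further element of $V_0^+$. In addition, it has $m$ *optional* elements in each class of level greater than $H$. We give $V$ the class sizes of one window together with $M$ layers.

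Let $\mathcal U_j^\pm$ be the set of incidence vectors of those subsets of $V^\pm$ that omit $2hM$ elements of $V_i^\pm$ for $i\le H$, and $2hM+m(1-j_i)$ elements for $i>H$. There is an integer $G$ such that each $u\in\mathcal U_j^+$ has weight $G+1+Qj$ and each $u'\in\mathcal U^-_{j'}$ has weight $-G-Qj'$.

We next encode states. For each $v$, order the groups containing $v$ as $g_1,\dots,g_{n(v)}$. The *bits* of $v$ are $(v,1),\dots,(v,n(v)-1)$, and $E$ is the set of all bits. Given $u\in\mathbb R^{V^+}$, $u'\in\mathbb R^{V^-}$ and $z\in\mathbb R^E$, let $z_{v,0}$ be the entry of $(u,u')$ at $v$ and let $z_{v,n(v)}=0$. Define

$$f_g(u,u',z)=\sum_{v\in g}\sigma_v\,(z_{v,t(v,g)-1}-z_{v,t(v,g)}),$$

where $t(v,g)$ is the position of $g$ in the order at $v$. The sums telescope, so

$$\sum_g f_g(u,u',z)=\sum_{v\in V^+}\sigma_vu_v+\sum_{v\in V^-}\sigma_vu'_v. \tag{1}$$

The *code* of a state has $z_{v,t}=1$ if $v$ is active and its group has position greater than $t$, and $z_{v,t}=0$ otherwise. If $(u,u')$ is the active set and $z$ is the code, then $f_g=\sigma_v$ when $g=\{v\}$ is a defect, and $f_g=0$ for all other $g$.

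Let $q=\ell^{10}|E|^2$. For $b\in\mathbb R^{E\times[q]}$ and $a\in[q]^E$, let $b_a\in\mathbb R^E$ have entries $b_{e,a_e}$. When $u'$ is binary, the affine function $(u,b)\mapsto f_g(u,u',b_a)$ depends on at most two entries of $u'$ and six entries of $a$. Denote the list of these entries by $\alpha=\alpha_g(u',a)$, and the function by $f_{g,\alpha}$. We define $P_\ell$ by

$$
\begin{aligned}
&x\in\mathbb Z,\quad 0\le x\le N-1,\quad u\in[0,1]^{V^+},\quad b\in[0,1]^{E\times[q]},\\
&\textstyle\sum_{v\in V^+}\sigma_vu_v=G+1+Qx,\\
&0\le y_{g,\alpha}\le2^{L+2},\quad y_{g,\alpha}\ge f_{g,\alpha}(u,b)\qquad\text{for all } g,\alpha .
\end{aligned}
$$

As $|V|$ and $q$ are polynomial in $\ell$, part 1 of Theorem 1.1 holds.

A *row* is a triple $\rho=(j',u',a)$ with $j'\in J$, $u'\in\mathcal U^-_{j'}$ and $a\in[q]^E$. It defines the affine function

$$\psi_\rho=\sum_g y_{g,\alpha_g(u',a)}-1-(x-j').$$

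The inequality $\psi_\rho\ge0$ is a split cut. For $x\le j'-1$ it follows from $y\ge0$. For $x\ge j'$ it follows from (1), which shows that the sum is at least $1+Q(x-j')$.

A *column* is a triple $(j,u,b)$ with $j\in J$, $u\in\mathcal U_j^+$ and $b$ binary. We identify it with the point of $P_\ell$ that has $x=j$ and $y_{g,\alpha}=\max\{0,f_{g,\alpha}(u,b)\}$. This point is a vertex of $\operatorname{conv}(P_\ell)$. A random column is obtained by choosing $j$, $u$ and $b$ uniformly, in this order. A row *vanishes* on a column if $\psi_\rho$ is zero there.

A *psd factorization of order $r$* of a matrix expresses its entries as $\langle X_\rho,Y_\gamma\rangle$, with positive semidefinite $r\times r$ matrices $X_\rho$ and $Y_\gamma$.

**Theorem 2.1.** *Let $\mathcal C$ be a set of columns of probability $\delta\ge1/N$, and let $\mathcal R$ be the set of rows that vanish on at least one column of $\mathcal C$. Every psd factorization of $(\psi_\rho(\gamma))_{\rho\in\mathcal R,\gamma\in\mathcal C}$ has order at least $\delta N/3072$.*

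Both restrictions, to $\mathcal C$ and to $\mathcal R$, are needed in the next section.

## 3 Mixed-integer sets with more integer variables

We use two known facts.

*Factorization* [7]. If $K$ has size $r$, then the matrix of values of finitely many affine functions that are nonnegative on $K$, at finitely many points of $K$, has a psd factorization of order $r+1$. This is conic duality on the smallest face of the semidefinite cone that contains the matrices arising from $K$.

*Flatness* [10]. There is a constant $C_0\ge1$ such that every polytope in $\mathbb R^k$ without integer points has width at most $C_0k^2$ along some primitive integer vector.

**Lemma 3.1.** *Let $K$ have size $r$, let $\zeta$ have $k$ components, and let $\varphi=(\varphi_1,\dots,\varphi_{k+1})$ map every feasible point into $\prod_{i=1}^{k+1}\operatorname{conv}(P_{\ell_i})$. Suppose that a tuple of independent random columns is the image of a feasible point with probability at least $\delta>0$. Then*

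$$r+1\ \ge\ \frac{\delta\,\min_i2^{\ell_i}}{3072\prod_{t=1}^k(4C_0t^2+2)}.$$

*Proof.* We use induction on $k$. Note that the bound supplied by Theorem 2.1 is trivially true when the probability of $\mathcal C$ is below $1/N$. If $k=0$, every point of $K$ is feasible, so the claim follows from the factorization fact and Theorem 2.1.

Let $k\ge1$, and call a tuple *covered* if it is the image of a feasible point. Let $\mathcal C$ consist of the columns $\gamma$ of the first factor such that a random tuple starting with $\gamma$ is covered with probability at least $\delta/2$. Then $\mathcal C$ has probability at least $\delta/2$. Define $\mathcal R$ as in Theorem 2.1. If $\psi_\rho\circ\varphi_1\ge0$ on $K$ for every $\rho\in\mathcal R$, then $r+1\ge\delta2^{\ell_1}/6144$, and we are done.

Otherwise there are $\gamma\in\mathcal C$, a row $\rho$ with $\psi_\rho(\gamma)=0$, and a point $w^*\in K$ with $\psi_\rho(\varphi_1(w^*))<0$. Choose a feasible preimage $w$ of each covered tuple that starts with $\gamma$. Let $\Pi\subseteq K$ be the convex hull of the midpoints $(w+w^*)/2$. The function $\psi_\rho\circ\varphi_1$ is negative on $\Pi$, so $\Pi$ has no feasible point, and $\zeta(\Pi)\cap\mathbb Z^k=\emptyset$.

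By flatness, there is a primitive integer vector $\pi$ for which the integers $\pi\zeta(w)$ take at most $2C_0k^2+1$ values. One value $\pi_0$ therefore accounts for a set of tuples in the last $k$ factors of probability at least $\delta/(4C_0k^2+2)$. Intersect $K$ with the hyperplane $\pi\zeta=\pi_0$. After extending $\pi$ to a unimodular matrix, only $k-1$ integrality constraints remain. The induction hypothesis, applied to $(\varphi_2,\dots,\varphi_{k+1})$, completes the proof. ∎

*Proof of Theorem 1.1, part 2.* Discard all but the first $k+1$ factors. Every tuple of columns is a vertex of the convex hull of the product, so it is the image of a feasible point. Some assignment of the binary variables covers a set of tuples of probability at least $2^{-k_0}$. Fix this assignment and apply Lemma 3.1. ∎

**Corollary 3.2.** *There is an $\varepsilon>0$ such that, for all large $n$ and all $k\le n^\varepsilon$, some polyhedral mixed-integer set with $k+1$ integer variables and encoding size at most $n$ has no formulation with $k$ integer variables of size less than $2^{n^\varepsilon}$.*

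*Proof.* Take $k+1$ copies of $P_\ell$ with $\ell=\lceil n^{2\varepsilon}\rceil$ and $\varepsilon$ small. ∎

The bounds are nearly tight. Keeping the first $k$ integer variables and applying Balas's construction to each remaining factor gives a linear formulation of size at most $2p\,\ell_1^C2^{\ell_{k+1}}$. So, up to this polynomial factor and the factor $(k+2)^{C(k+1)}$, any nonincreasing sequence of sizes $2^{\ell_1},\dots,2^{\ell_p}$ is the optimal one for $k=0,\dots,p-1$ on some set.

The dependence on $k_0$ is also tight when $p=k+1$ and $k_0\le\ell_p$. Represent the leading $k_0$ binary digits of the last integer variable by variables in $[0,1]$, and apply Balas's construction to the $2^{\ell_p-k_0}$ values of the other digits. If the new variables are then required to be binary, all terms of a convex combination must agree on them, so the formulation is exact.

## 4 Random rows and columns

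We now begin the proof of Theorem 2.1. Suppose that a factorization of order $r\le N$ is given, and extend it by zero matrices to all rows and columns. The entries are at most $N^{42}$. By Lemma A.1 we may assume that

$$\operatorname{Tr}Y_\gamma\le1,\qquad \operatorname{Tr}X_\rho\le N^{43}. \tag{2}$$

A *configuration* $c=(c_i^+,c_i^-)_i$ lists numbers of defects by class. Write $[i^\pm]$ for the unit configurations, and put $A(c)=\sum2^ic_i^+$ and $B(c)=\sum2^ic_i^-$. We call $c$ *admissible for* $(j,j')$ if its entries are integers in $[0,h/20]$ and $A(c)-B(c)=1+Q(j-j')$. If $b_a$ is the code of a state with active set $(u,u')$ and configuration $c$, then

$$\psi_{(j',u',a)}(j,u,b)=A(c)-1-(j-j'),\quad\text{which equals } B(c) \text{ when } j=j'. \tag{3}$$

The plan is as follows. When $j=j'$, a factorization might account for the value (3) through either the positive or the negative defects. Section 5 shows that it must use the negative ones. But when $j<j'$ there can be heavy negative defects while (3) is small. Section 6 shows that reconciling these facts requires large order.

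We first record some Fourier estimates. Let $E'\subseteq E$, and let $F$ be a scalar or matrix function on $\{0,1\}^{E'\times[q]}$. Matrix norms are Frobenius norms unless marked otherwise. For $T\subseteq E'$ put

$$\chi_{a,T}(b)=(-1)^{\sum_{e\in T}b_{e,a_e}},\qquad \hat F(a,T)=\mathbb E[F\chi_{a,T}].$$

Let $z$ be a random binary vector with moments $\mu_T=\mathbb E(-1)^{\sum_{e\in T}z_e}$, and let $b$ be uniform subject to $b_a=z$. Then $b$ has density $\sum_T\mu_T\chi_{a,T}$ with respect to the uniform distribution, and

$$\mathbb EF(b)=\sum_T\mu_T\hat F(a,T). \tag{4}$$

Let $F^{=t}$ be the part of $F$ of Fourier degree $t$. For uniform $a$ and $|T|=t$, we have $\mathbb E_a\|\hat F(a,T)\|^2\le q^{-t}\|F^{=t}\|_2^2$. The triangle inequality and the choice of $q$ give

$$\Big(\mathbb E_a\Big(\sum_{|T|=t}\|\hat F(a,T)\|\Big)^2\Big)^{1/2}\le\ell^{-5t}\|F^{=t}\|_2. \tag{5}$$

For a window $W\subseteq V$, let $W_{jj'}$ consist of its ordinary elements, its optional elements in $V_i^+$ for the levels with $j_i=1$, and its optional elements in $V_i^-$ for the levels with $j'_i=1$. Define

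$$c^*(j,j')=[0^+]+\sum_im(j'_i-j_i)[i^-].$$

This vector satisfies the admissibility equation, but it may have negative entries.

**Lemma 4.1.** *Let $c$ be admissible for $(j,j')$.*

1. *The set $W_{jj'}$ has partitions with configuration $c$. All of them have the same numbers of pairs and of triples of each level, and these numbers lie in $[h/2,2h]$.*
2. *Take such a partition uniformly, conditioned on the elements of a fixed set $W_0$ being defects. For a set $T$ of bits of $W\setminus W_0$, the moment $\mu_T$ of its code is given by a polynomial $\mu_T^{jj'}(c)$ of degree at most $|T|$.*
3. *If $W_0$ is a single element of $V_H^-$, the matrix $(\mu_T^{jj'}(c^*(j,j')))_{j,j'}$ has rank at most $8^{|T|}$.*

*Proof.* Let $p_i$ and $h+\tau_i$ be the numbers of pairs and triples of level $i$, with $\tau_{-1}=\tau_L=0$. Put $\kappa_i=c_i^+-c_i^--\mathbf 1_{i=0}-m(j_i-j_i')$. Counting the elements of each class gives

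$$2\tau_i-\tau_{i-1}=\kappa_i,\qquad p_i=h+mj'_i-2\tau_i-c_i^-.$$

Since $\sum2^i\kappa_i=0$, the unique solution is

$$\tau_i=2^{-i-1}\sum_{l\le i}2^l\kappa_l=-\sum_{l>i}2^{l-i-1}\kappa_l .$$

It is integral and satisfies $|\tau_i|\le\max|\kappa_l|\le h/10$. This proves part 1. We use the first expression to regard all counts as affine functions of $c$.

The bits in $T$ are determined by the groups of at most $|T|$ elements. Hence $\mu_T$ is a linear combination of probabilities that at most $|T|$ given disjoint groups in $W_{jj'}\setminus W_0$ all occur. Each such probability equals

$$2^{\#\text{given triples}}\ \frac{\prod_{\theta}(n_\theta)_{t_\theta}}{\prod_{\theta'}(n'_{\theta'})_{t'_{\theta'}}}.$$

Here $(n)_t$ is a falling factorial. The index $\theta$ runs over the types of group, $n_\theta$ is their number outside $W_0$, and $t_\theta$ is the number given. Similarly, $\theta'$ runs over the classes, $n'_{\theta'}$ counts their elements in $W_{jj'}\setminus W_0$, and $t'_{\theta'}$ counts their elements in the given groups. The denominator does not depend on $c$, which proves part 2.

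At $c^*$ we have $\tau_i=0$ and $p_i=h+mj_i$. A group through an element of level $i$ involves only the levels $i-1,i,i+1$. So the formula depends on $j$ only through at most $3|T|$ digits, whose positions are determined by $T$. This proves part 3. ∎

We now define a random pair of a row and a column. First choose a *frame* $\omega$, by making each of the following choices uniformly:

- an integer $t\in\{0,\dots,M-1\}$;
- a partition of $V$ into a window $W$ with marked optional elements, a set $S$ with the class sizes of $t$ layers, and a remainder $O$;
- $2ht$ inactive elements of each class in $S$;
- a state on $O$ with no defects and $2h(M-t)$ pieces of each kind;
- the entries of $a$ outside $W$, and the entries of $b$ on $O$, subject to $b_a$ being the code on $O$.

Given $\omega$, $j$, $j'$ and an admissible $c$, choose the entries of $a$ on $W$ uniformly. Choose a uniform partition of $W_{jj'}$ with configuration $c$, and a uniform partition of the active part of $S$ into $2ht$ pairs and $2ht$ triples of each level. Finally, choose the remaining entries of $b$ uniformly subject to $b_a$ being the code. The active set determines $u\in\mathcal U_j^+$ and $u'\in\mathcal U_{j'}^-$, so we obtain a row and a column. We call the entries of $b$ belonging to the bits of $v$ the *block* of $v$.

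Let $X$ be the factor of the row. Let $Y$ be the factor of the column, averaged over the partition of $S$ and the blocks in $S$. For a fixed frame, $X$ depends only on $j'$ and the entries of $a$ on $W$, while $Y$ depends only on $j$ and the blocks in $W$. With $\Gamma$ as in Lemma A.2, put

$$\Phi=X^{1/2}\,\Gamma(Y).$$

Only finitely many matrices $Y$ occur, so we may regard $\Phi$ as a finite matrix with $r$ rows. We have $\|\Phi\|^2=\langle X,Y\rangle$, and this is always at most the value (3).

For the rest of this section and in Section 5, $j=j'$ is uniform in $J$. Admissibility then does not depend on $j$. For a random matrix $\Theta$, write $|\Theta|^2=\delta^{-1}\mathbb E\|\Theta\|^2$.

**Lemma 4.2.** *For every admissible $c$, we have $|\Phi|^2=(1+O(\ell^{-4}))B(c)$.*

*Proof.* By (3), it suffices to show that the row is in $\mathcal R$ and the column is in $\mathcal C$ with probability $(1+O(\ell^{-4}))\delta$. By symmetry, $(j,u)$ is distributed as in a random column, and it is independent of $a$.

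Let $F_u(b)$ be the indicator of $(j,u,b)\in\mathcal C$; note that $u$ determines $j$. Let $\delta_u$ be its mean, and put $\epsilon(u,a)=\sum_{T\ne\emptyset}|\hat F_u(a,T)|$. The hypercontractive inequality [14, Chapter 9] gives

$$\|F_u^{=t}\|_2\le\ell^{t/2}\|F_u\|_{1+1/\ell}=\ell^{t/2}\delta_u^{\ell/(\ell+1)}.$$

By concavity and $\delta\ge2^{-\ell}$, the mean of $\delta_u^{\ell/(\ell+1)}$ is at most $2\delta$. So (5) yields $\mathbb E\,\epsilon(u,a)=O(\ell^{-4})\delta$.

By (4), given the row and the state, the column lies in $\mathcal C$ with probability within $\epsilon(u,a)$ of $\delta_u$. Now suppose that the row is not in $\mathcal R$. There is a state with active set $(u,u')$ and configuration $[0^+]$. By (3), the row vanishes on every column $(j,u,b)$ for which $b_a$ is the code of that state. None of these columns lies in $\mathcal C$, so $\delta_u\le\epsilon(u,a)$. Thus the event that the column is in $\mathcal C$ and the row is not in $\mathcal R$ has probability at most $2\,\mathbb E\,\epsilon(u,a)$. ∎

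The averaging over $S$ makes $\Phi$ almost a function of the defects.

**Lemma 4.3.** *Let $c$ be admissible with $B(c)\ge1$. Let $\Phi'$ be the conditional expectation of $\Phi$ given $\omega$, $j$, $a$, the defects and their blocks. Then $|\Phi-\Phi'|^2=O(\ell^{-2})B(c)$.*

*Proof.* Given $j$ and $t$, the state on $V$ is uniform among those with certain numbers of defects and of pieces of each kind. These numbers do not depend on $t$. Given the state, $S$ is the union of $2ht$ uniformly chosen pieces of each kind.

Let $\eta(y)=-y\ln y$, and let $\mathcal E(t)$ be the mean of $\langle X,\eta(Y)\rangle$ for this value of $t$. The description just given also defines $\mathcal E(M)$. On $[0,1]$ we have $0\le\eta(y)\le y\ln(1/\epsilon)+\epsilon$ for every $\epsilon\in(0,1)$. Take $\epsilon=N^{-44}$. By (2) and the proof of Lemma 4.2,

$$0\le\mathcal E(t)\le O(\ell)\,\delta B(c)\qquad(0\le t\le M).$$

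Fix $t<M$, and let $Y'$ be the conditional expectation of $Y$ given the data in the statement. By Lemma 4.1, $W$ contains at most $2h$ pieces of each kind. Add these pieces to $S$, together with random pieces from $O$, to obtain a set $S^+$ with exactly $2h(t+1)$ pieces of each kind.

Let $Y^+$ be the conditional expectation of the column factor given $j$, $a$, the active set, $S^+$, and the partition and blocks outside $S^+$. Then $Y^+$ is a conditional expectation of $Y'$, and $X$ is determined by the conditioning. Moreover, $(X,Y^+)$ has the distribution that defines $\mathcal E(t+1)$. Lemma A.2 implies that $\eta$ is operator concave, so $\mathbb E\langle X,\eta(Y')\rangle\le\mathcal E(t+1)$.

A conditional expectation minimizes mean squared error. Hence Lemma A.2 gives

$$\mathbb E\|\Phi-\Phi'\|^2\le\mathbb E\|X^{1/2}(\Gamma(Y)-\Gamma(Y'))\|^2\le\mathbb E\langle X,\eta(Y')-\eta(Y)\rangle\le\mathcal E(t+1)-\mathcal E(t).$$

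Averaging over $t$ proves the lemma, since $M=\ell^3$. ∎

## 5 The contribution of a single defect

Fix $\omega$, $j$ and $a$. A *token* of a given class is a uniform element of that class in $W_{jj}$, together with a uniform block whose selected entries encode it as a defect. Let $I$ be a list of tokens with at most $c_i^\pm$ members of class $V_i^\pm$. Define $\Phi_c(I)$ as the conditional expectation of $\Phi$, under configuration $c$, given $\omega$, $j$, $a$ and that the tokens in $I$ occur as defects. Put $\Phi_c(I)=0$ if two tokens have the same element.

In the norms below, tokens are drawn independently. Their distribution does not depend on $c$. Jensen's inequality and Lemma 4.2 give $|\Phi_c(I)|^2\le2B(c)$.

Let $\Psi_c$ be $\Phi_c$ evaluated on a full list of independent tokens, one for each defect of $c$. For a sublist $I$, the corresponding component of the orthogonal (Hoeffding) decomposition of $\Psi_c$ is

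$$\Psi_{c,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[\Psi_c\mid\omega,j,a,I'].$$

Put $w_c(I)=|\Psi_{c,I}|^2$. This number depends only on $c$ and the classes of the tokens in $I$. By orthogonality,

$$\sum_Iw_c(I)=|\Psi_c|^2\le(1+O(\ell^{-4}))B(c). \tag{6}$$

Write $o=[0^+]$. Call $\xi$ *$i$-small* if it is a nonnegative integer configuration with $A(\xi)=B(\xi)$, at most $4\ell^2$ defects, and no defect of level greater than $i+1$.

**Lemma 5.1.** *Let $c=o+\xi$ and $c'=o+\xi'$, where $\xi$ and $\xi'$ are $i$-small. If a list $I$ of at most three tokens fits both configurations, then*

$$\big|\sqrt{w_c(I)}-\sqrt{w_{c'}(I)}\big|=O(\ell^{-2}2^{i/2}).$$

*Proof.* We first compare $\Phi_c(I)$ with $\Phi_{c+\xi'}(I)$. The configurations $c+s\xi'$ are admissible for $0\le s\le\ell^{10}$, and they satisfy $B(c+s\xi')=O(\ell^{12}2^i)$.

Fix $\omega$, $j$, the tokens, and the entries of $a$ on the bits of the tokens. Let $F=\Gamma(Y)$, regarded as a function of the other blocks in $W$. It depends neither on $s$ nor on the remaining entries of $a$, and $\|F\|_2\le1$ by (2). By (4),

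$$\Phi_{c+s\xi'}(I)=X^{1/2}\sum_T\mu_T^{jj}(c+s\xi')\,\hat F(a,T).$$

By (2) and (5), the terms with $|T|>\ell$ have total norm at most $N^{22}\sum_{t>\ell}\ell^{-5t}\le\ell^{-2}$. By Lemma 4.1, the other terms form a polynomial in $s$ of degree at most $\ell$. Its values at the integers $1,\dots,\ell^{10}$ have norm $O(\ell^62^{i/2})$. Lemma A.3 now gives

$$|\Phi_c(I)-\Phi_{c+\xi'}(I)|=O(\ell^{-2}2^{i/2}).$$

Since $c+\xi'=c'+\xi$, the same bound holds for $|\Phi_c(I)-\Phi_{c'}(I)|$, and likewise for all sublists of $I$.

Finally, $\mathbb E[\Psi_c\mid\omega,j,a,I']$ equals $\Phi_c(I')$ times the conditional probability that all token elements are distinct. Unless $I'$ itself has a repetition, this probability is $1-O(\ell^4/h)$. The same holds for $c'$. The formula for $\Psi_{c,I}$ has at most eight terms, so the claim follows. ∎

Put $\xi_i=[i^+]+[i^-]$ and $c^i=o+\xi_i$.

**Lemma 5.2.** *For a single token $I$ of class $V_H^-$, we have $|\Phi_{c^H}(I)|^2\ge(1-O(1/\ell))D$.*

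*Proof.* Let $w_i^\pm$ be the value of $w_{c^i}$ on one token of class $V_i^\pm$, and put $\epsilon=\ell^{-2}$. If one of the two configurations in Lemma 5.1 has $B=O(2^i)$, then the two weights differ by $O(\epsilon2^i)$. We use this repeatedly.

Since $B(o)=0$, all weights for $o$ vanish. Therefore $w_0^+=O(\epsilon)$. Also, under $c^i$, the empty list and the token belonging to $o$ have weight $O(\epsilon2^i)$.

Next consider a sublist $I$ of the full list for $c^i$ with at least two tokens. The configuration $c=o+\ell^2\xi_0+\ell^2\xi_i$ has at least $\binom{\ell^2}{2}$ sublists with the same classes as $I$, whereas $B(c)\le2\ell^22^i$. By (6), $w_c(I)=O(\epsilon2^i)$. Lemma 5.1 then gives $w_{c^i}(I)=O(\epsilon2^i)$.

Lemmas 4.2 and 4.3, together with the bound on the probability of a repeated element, give $|\Psi_{c^i}|^2\ge(1-O(\epsilon))2^i$. We have bounded all but two of the terms in (6), so

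$$w_i^++w_i^-\ge(1-O(\epsilon))2^i. \tag{7}$$

Now apply (6) to $o+[(i+1)^+]+2[i^-]$, keeping only three single tokens. Comparing with $c^{i+1}$ and $c^i$ gives

$$w_{i+1}^++2w_i^-\le(1+O(\epsilon))2^{i+1}. \tag{8}$$

By (7) and (8), $2^{-i-1}w_{i+1}^+\le2^{-i}w_i^++O(\epsilon)$. Hence $w_H^+=O(H\epsilon D)=O(D/\ell)$, and (7) gives $w_H^-\ge(1-O(1/\ell))D$. It remains to note that

$$|\Phi_{c^H}(I)|^2\ge\big|\mathbb E[\Psi_{c^H}\mid\omega,j,a,I]\big|^2\ge w_H^-. \qquad ∎$$

## 6 A rank argument

Let $d=\lceil\ell/\log_2\ell\rceil$. We first express evaluation at $c^*(j,j')$ through admissible configurations.

**Lemma 6.1.** *For all $j,j'\in J$ there are coefficients $\lambda_{jj'}(c)$, supported on admissible configurations with $c_H^-\ge1$, such that*

$$\sum_c\lambda_{jj'}(c)\,p(c)=p(c^*(j,j'))\quad\text{whenever }\deg p\le d,\qquad\sum_c|\lambda_{jj'}(c)|\le N^6 .$$

*If $j<j'$, every $c$ in the support has $A(c)=1$. If $j=j'$, the sum is $p(c^H)+\sum_s\lambda_s\,p(o+s\xi_H)$, with $\lambda_s$ as in Lemma A.3.*

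*Proof.* For $j=j'$ we have $c^*=o$, and the claim is Lemma A.3.

In the other cases we use Newton's formula for a polynomial of degree at most $d$ in at most $L$ variables:

$$p(w)=\sum_{|\beta|\le d}\prod_i\binom{w_i}{\beta_i}\,(\Delta^\beta p)(0).$$

Here $\Delta^\beta$ is a forward difference, so only values at nonnegative integer points with coordinate sum at most $d$ occur. If $w$ is integral and $|w_i|\le4m$, the absolute values of their coefficients sum to at most $(1+8mL)^d\le\ell^{5d}\le N^6$.

For $j>j'$, use the one-parameter family $c^*+(m+1+w)\mathbf 1$, where $\mathbf 1$ is the all-ones configuration. It is admissible for $w=0,\dots,d$, and it equals $c^*$ at $w=-m-1$.

For $j<j'$, let $t$ be the highest level at which the digits differ. Since $j$ has no long run of ones,

$$(d+1)2^{t+1}\le\frac{m2^t}{4\ell}\le Q(j'-j)\le m2^{t+1}.$$

So there is an admissible $c^\circ$ whose only positive defect is $o$, and whose negative entries lie in $[d+1,3m]$ at the levels $H,\dots,t$ and vanish elsewhere. To construct it, put $d+1$ at each of these levels. Write the remaining weight as a multiple of $2^t$ plus binary digits at the levels $H,\dots,t-1$.

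Now use the family

$$c^\circ+\sum_{i=H}^{t-1}w_i\big(2[i^-]-[(i+1)^-]\big).$$

At the interpolation points it is admissible, with $A=1$ and $c_H^-\ge1$. It equals $c^*$ at $w_i=2^{-i-1}\sum_{l\le i}2^l(c^*-c^\circ)_l^-$. These numbers are integers because $B(c^*)=B(c^\circ)$, and they satisfy $|w_i|\le4m$. ∎

*Proof of Theorem 2.1.* Let $\vartheta$ consist of a frame, one token of class $V_H^-$, and the entries of $a$ on the bits of this token. Level $H$ has no optional elements, so the distribution of $\vartheta$ does not depend on $j$ or $j'$. Let $E'$ be the set of the other bits of $W$. Put $\Omega=[q]^{E'}$, $n=|J||\Omega|$ and $\chi_a=\chi_{a,E'}$.

For fixed $\vartheta$, define a matrix $Z$ with block rows $(j',a)\in J\times\Omega$ and block columns $(j,\tilde a)\in J\times\Omega$ by

$$Z_{(j',a),(j,\tilde a)}=\sum_c\lambda_{jj'}(c)\ \mathbb E\big[\chi_a(b)\chi_{\tilde a}(b)\,\Phi\ \big|\ \vartheta,j,j',a,c\big].$$

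*Step 1: the rank of $Z$.* Put $\nu_T(j,j')=\sum_c\lambda_{jj'}(c)\mu_T^{jj'}(c)$. Using the density of $b$ and the identity $\chi_{a,T}\chi_a=\chi_{a,E'\setminus T}$, we obtain

$$Z_{(j',a),(j,\tilde a)}=\sum_{T\subseteq E'}\nu_T(j,j')\ X^{1/2}\ \mathbb E_{b\text{ uniform}}\big[\chi_{a,E'\setminus T}\,\chi_{\tilde a}\,\Gamma(Y)\big].$$

The factor $X^{1/2}$ depends only on the block row. The last factor depends on the block row only through the restriction of $a$ to $E'\setminus T$. So the term for $T$ has rank at most $\operatorname{rank}(\nu_T)\,r|\Omega|q^{-|T|}$.

Lemmas 4.1 and 6.1 give $\operatorname{rank}(\nu_T)\le8^{|T|}$ for $|T|\le d$, and the rank never exceeds $N$. Consequently,

$$\operatorname{rank}Z\le r|\Omega|\Big(\sum_{t\le d}(8|E|/q)^t+N\sum_{t>d}(|E|/q)^t\Big)\le3r|\Omega|. \tag{9}$$

*Step 2: norms.* Fix $a$ and $c$. The functions $\chi_a\chi_{\tilde a}$, for $\tilde a\in\Omega$, are orthonormal under the distribution of $b$. Indeed, the product of two distinct ones contains an entry of $b$ not selected by $a$, and this entry is uniform and independent of the rest. By Bessel's inequality,

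$$\sum_{\tilde a}\big\|\mathbb E[\chi_a\chi_{\tilde a}\Phi]\big\|^2\le\mathbb E\|\Phi\|^2. \tag{10}$$

For admissible configurations, the value (3) is at most $N^2D$. It is at most $N$ when $A(c)=1$. Let $Z^<$ be the part of $Z$ with $j<j'$. Then (10), Lemma 6.1 and the triangle inequality give

$$\|Z\|^2\le N^{16}D|\Omega|,\qquad\|Z^<\|^2\le N^{16}|\Omega|. \tag{11}$$

Let $Z^0$ be the part of $Z$ with $j=j'$, and let $\Xi$ be the part with $j=j'$ and $a=\tilde a$. If $I$ is the token in $\vartheta$, the diagonal blocks of $\Xi$ are

$$\Phi_{c^H}(I)+\sum_s\lambda_s\Phi_{o+s\xi_H}(I).$$

Lemma A.3 gives $\sum_s|\lambda_s|\sqrt{sD}\le4\ell^{-3}\sqrt D$. Hence every diagonal block of $\Xi$ has squared norm at most $2D$. Together with Lemma 5.2, Lemma 4.2 and (10), the same estimate gives

$$\mathbb E_\vartheta\|\Xi\|^2\ge\delta Dn/2,\qquad\mathbb E_\vartheta\|Z^0\|^2\le2\delta Dn .$$

We can therefore fix $\vartheta$ such that

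$$\|\Xi\|^2\ge\tfrac18\|Z^0\|^2+\tfrac14\delta Dn. \tag{12}$$

*Step 3: singular values.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z^0$, and let $n'=\lceil\delta n/256\rceil$. The matrix $\Xi$ has operator norm at most $\sqrt{2D}$ and rank at most $rn$. Von Neumann's trace inequality gives

$$\|\Xi\|^2=\langle Z^0,\Xi\rangle\le\sqrt{2D(n'-1)}\,\|Z^0\|+s_{n'}\sqrt{rn}\,\|\Xi\|.$$

By (12), the first term on the right is at most $\|\Xi\|^2/2$. Therefore

$$s_{n'}^2\ge\frac{\delta D}{16r}\ge\frac{N^{38}}{16}. \tag{13}$$

*Step 4: a determinant.* Suppose that $n'\ge6r|\Omega|$. Choose orthonormal singular vectors for $s_1,\dots,s_{n'}$, with each pair belonging to a single block $j=j'$ of $Z^0$. Compress $Z$ to these vectors. The resulting $n'\times n'$ matrix is $U+U'$, where $U'$ is the compression of $Z^<$.

The matrix $U$ is block triangular, and its diagonal blocks are diagonal matrices with entries $s_1,\dots,s_{n'}$. By (13),

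$$(\det U)^2\ge(N^{38}/16)^{n'}.$$

By (9), $U+U'$ has rank at most $t=\lfloor n'/2\rfloor$. So the squares of the last $n'-t$ singular values of $U$ sum to at most $\|U'\|^2$. Apply the arithmetic–geometric mean inequality separately to the first $t$ and the last $n'-t$ squared singular values. Since $n'-t\ge t\ge|\Omega|$, (11) gives

$$(\det U)^2\le(N^{16}D)^t(N^{16})^{n'-t}\le(N^{16}\sqrt D)^{n'}=N^{36n'}.$$

This is a contradiction. Hence $r>n'/(6|\Omega|)\ge\delta|J|/1536\ge\delta N/3072$. ∎

## 7 Related results

The set $P_\ell\times P_\ell$ has two integer variables, so its hull is described by crooked cross cuts [5], and one can optimize over it in polynomial time [13]. Nevertheless, every formulation with one integer variable has size $\Omega(2^\ell)$. More generally, the change of variables in [5] reduces the number of integer variables to the rank of their coefficient matrix. Theorem 1.1 shows that no reformulation of polynomial size does better in general.

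This hierarchy differs from the one for multi-branch split cuts [6], which compares the strength of cuts in the original space. Each of our sets is a product of sets with one integer variable, so its split closure is already its convex hull.

Strong lower bounds for semidefinite formulations without integer variables were obtained by Lee, Raghavendra and Steurer [12]. They have recently been obtained for the matching polytope [15] and strengthened for constraint satisfaction problems [11]. We do not use these theorems, but several of our tools come from earlier work:

- Applying flatness to a violated inequality and then passing to its face is the idea of [9].
- Selecting entries of $b$ by $a$, and approximating averages by polynomials, follows Razborov [18] and Sherstov [20].
- Comparing linear and quadratic growth in the number of defects, as in Lemma 5.2, is in the spirit of Rothvoss [19].
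- Multiplying by the character of highest degree to control rank is adapted from Pitassi and Robere [17].
- Lemma A.2 is the resolvent purification used for parallel repetition of entangled games [16]. We include a proof.

## A Appendix

The first lemma is a standard rescaling; compare [2].

**Lemma A.1.** *If a nonzero matrix with entries at most $\Lambda$ has a psd factorization of order $r$, then it has one of order at most $r$ with $\operatorname{Tr}Y_\gamma\le1$ and $\operatorname{Tr}X_\rho\le r\Lambda$.*

*Proof.* After restricting to the span of the ranges of the $Y_\gamma$, we may assume that this span is $\mathbb R^r$. Let $\bar Y$ maximize the determinant over their convex hull. Optimality gives $\operatorname{Tr}(\bar Y^{-1}Y_\gamma)\le r$. Replace $Y_\gamma$ by $r^{-1}\bar Y^{-1/2}Y_\gamma\bar Y^{-1/2}$, and $X_\rho$ by $r\bar Y^{1/2}X_\rho\bar Y^{1/2}$. The new row factor has trace $r\langle X_\rho,\bar Y\rangle\le r\Lambda$. ∎

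**Lemma A.2.** *For a positive semidefinite $r\times r$ matrix $Y$, define $\Gamma(Y):L^2((0,\infty);\mathbb R^r)\to\mathbb R^r$ by*

$$\Gamma(Y)f=\int_0^\infty Y(Y+tI)^{-1}f(t)\,dt .$$

*Then $\Gamma(Y)\Gamma(Y)^*=Y$. If $Y$ is random, takes finitely many values and has mean $\bar Y$, then, with $\eta(y)=-y\ln y$,*

$$\mathbb E\,(\Gamma(Y)-\Gamma(\bar Y))(\Gamma(Y)-\Gamma(\bar Y))^*\preceq\eta(\bar Y)-\mathbb E\,\eta(Y).$$

*Proof.* The first claim follows from $\int_0^\infty y^2(y+t)^{-2}dt=y$.

Put $R=(Y+tI)^{-1}$, $\bar R=(\bar Y+tI)^{-1}$ and $\Delta=Y-\bar Y$. The left side of the second claim is $\int_0^\infty t^2\,\mathbb E(R-\bar R)^2dt$. We have $\bar R-R=\bar R\Delta R=R\Delta\bar R$ and $R^2\preceq t^{-1}R$. Hence

$$t^2\,\mathbb E(R-\bar R)^2\preceq t\,\mathbb E[\bar R\Delta R\Delta\bar R]=t(\mathbb ER-\bar R),$$

where the equality uses $R=\bar R-\bar R\Delta\bar R+\bar R\Delta R\Delta\bar R$ and $\mathbb E\Delta=0$. Now integrate, using

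$$y\ln y=\int_0^\infty\Big(\frac y{1+t}-1+\frac t{y+t}\Big)dt .$$

The terms that are affine in $y$ cancel. ∎

**Lemma A.3.** *There are numbers $\lambda_1,\dots,\lambda_{\ell^{10}}$ with $\sum_s|\lambda_s|\le4\ell^{-8}$ such that $p(0)=p(1)+\sum_s\lambda_sp(s)$ for every polynomial $p$ of degree at most $\ell$, with scalar or vector coefficients.*

*Proof.* It suffices to treat scalar polynomials. Let $\mu$ be the maximum of $|p|$ on $\{1,\dots,\ell^{10}\}$, and let $\bar\mu$ be its maximum on $[0,\ell^{10}]$. Markov's inequality for polynomials gives $|p'|\le2\ell^{-8}\bar\mu$ on this interval. Thus $\bar\mu\le2\mu$ and $|p(0)-p(1)|\le4\ell^{-8}\mu$. The Hahn–Banach theorem now supplies the coefficients. ∎
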